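# A Sharp Threshold for Online Control to Guaranteed Reachable States of Unknown Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a control-affine system that moves in its actuated subspace and has inputs in the unit ball. Only its dynamics at the initial state and Lipschitz bounds $L_f,L_G$ on its drift and input matrix are known. A target is guaranteed if every consistent system can reach it, each with its own input. We ask whether one causal controller can reach it for all of them. Let $b$ be the least nonzero singular value of the initial input matrix, and let the range $R$ of the maneuver satisfy $L_GR<b$. The answer is governed by the inequality $L_GR\,(4b-(L_f+L_G)R)\le 2b^2$, which always holds if $L_f\ge L_G$. If the dynamics may also vary in time, at the rate allowed by a speed bound $M$, and $R=MT$, the inequality lets a sampled-data controller reach any convex target guaranteed at time $T$ with arbitrary precision. For autonomous dynamics and short horizons, with $R$ the distance to a guaranteed state, it gives an error $O(T^2)$, uniformly in the drift. For all parameters that violate it, both classes have instances in which every causal controller misses a guaranteed state by order $T$.

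## I. Introduction

A vehicle that has just been damaged must choose a destination before it has a new model, and then get there while it learns.

We study the version of this problem posed by Ornik [1] and by Shafa and Ornik [2]. The available information is the value of the dynamics at one state, together with Lipschitz bounds. The guaranteed reachable set (GRS) consists of the states that every system consistent with this information can reach. The definition lets the input depend on the whole system, including its behavior in regions not yet visited. A real controller lacks that knowledge.

Meng, Shafa, Wei and Ornik [3] took up the resulting synthesis problem. Their targets come from a proxy system whose velocities are available to all consistent systems [2], [4]. Using the on-the-fly learning of [5], they give sufficient conditions for reaching a neighborhood of such a target. The method is iterated along waypoints in [6], and [7] gives related sufficient conditions based on a driftless approximation. These results leave open whether the GRS itself can be reached online.

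In the language of differential games, the question is whether a programmed maximin equals the value of the game. Krasovskii and Subbotin [8] give abstract regularity conditions for such equalities, and our averaging over extremal directions follows their idea. With a known input matrix and a drift that depends only on time, the problem is a variant of Pontryagin's "boy and crocodile" game [9], and we claim no novelty for that case. The threshold found here is caused by the unknown input matrix. The value of advance information has been studied for invariance in [10], and a sharp limit of feedback under Lipschitz uncertainty is known for scalar discrete-time stabilization [11].

We work with the GRS itself. Put $c=L_f+L_G$. For maneuvers of range $R$ with $L_GR<b$, the decisive condition is

$$L_GR\,(4b-cR)\le 2b^2. \tag{1}$$

- **Time-varying dynamics** (Theorem V.1). Suppose the dynamics may also change in time as fast as motion at a speed bound $M$ would change them, and let $R=MT$. Under (1), every convex target guaranteed at time $T$ is attainable online. Knowing the system in advance then does not improve the worst case of any convex terminal cost.
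- **Autonomous dynamics** (Theorem V.2). For the class of [3] and short horizons, every guaranteed state whose distance $R$ satisfies (1) is reached on time up to an error $O(T^2)$. The bound is uniform in the drift, so it covers the strong-drift regime in which the proxy loses accuracy [3, Appendix D].
- **Sharpness.** Whenever (1) fails, each class has instances with an unavoidable error of order $T$. The autonomous instances use a drift of order $1/T$.

Section II fixes the setting. Section III describes guaranteed targets through balls of velocities. Section IV constructs the controller, and Section V establishes the threshold. Section VI gives two examples. Proofs are in the appendices.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\dagger$ for the pseudoinverse, and $s_+=\max\{s,0\}$. The closed unit balls of $\mathbb R^d$ and $\mathbb R^m$ are $\mathcal B$ and $\mathcal U$, and $e_j$ are coordinate vectors. Operations on sets are elementwise, so $A-A'=\{x-x':x\in A,\ x'\in A'\}$. The distance from $x$ to $A$ is $|x|_A$.

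## II. Preliminaries

Consider

$$\dot x=f(x)+G(x)u,\qquad x(0)=0,\qquad u(t)\in\mathcal U. \tag{2}$$

We know $a=f(0)$, $G_0=G(0)$, and Lipschitz bounds $L_f,L_G\ge0$ with $c=L_f+L_G>0$. The structural hypothesis of [2], [3] confines the motion to the image of $G_0$. We take this image as the state space, so $G_0\in\mathbb R^{d\times m}$ has rank $d$. Set

$$b=\min_{|p|=1}|G_0^\top p|,\qquad C=\|G_0\|/b,\qquad \mathcal V=a+G_0\mathcal U.$$

The support function of $\mathcal V$ is $h(p)=p\cdot a+|G_0^\top p|$. The class of consistent systems is $\mathcal D_{\rm con}$. The proxy of [3] is $\dot x=a+(b-c|x|)\hat u$, $|\hat u|\le1$, on the domain $\mathbb B=\{c|x|\le b\}$.

For $M>0$, let $\mathcal D_M$ consist of the pairs $f(t,x),G(t,x)$ that equal $a,G_0$ at $(0,0)$ and have Lipschitz bounds $L_f,L_G$ for the metric $\max\{M|t-t'|,|x-x'|\}$. Thus $\mathcal D_{\rm con}\subseteq\mathcal D_M$.

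**Definition II.1.** Fix a class of systems. A *causal controller* assigns an input signal to each system, subject to one rule. If two systems agree at all points $(t,x(t))$, $t\le s$, of the trajectory produced for the first, then they receive the same input on $[0,s]$.

A *target* is a nonempty compact convex set $Y$. It is *guaranteed at time $T$* if every system has an input with $x(T)\in Y$. It is *guaranteed by time $T$* if every system has an input with $x(t)\in Y$ for some $t\le T$. It is *attainable at time $T$* if, for each $\varepsilon>0$, one causal controller achieves $|x(T)|_Y\le\varepsilon$ for all systems. ⋄

For $\mathcal D_{\rm con}$, the points guaranteed at time $T$ form the GRS of [1], and those guaranteed by time $T$ form the GRS of [2]. Our impossibility results allow the controller to observe $f$ and $G$ exactly along its path. Our own controller uses only finitely many exact samples of the state.

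## III. Guaranteed Targets and Balls of Velocities

The elements of $Y/T$ are the average velocities that end in $Y$. We measure the margin with which they are available by the *ball condition*

$$r\mathcal B\subseteq\mathcal V-Y/T. \tag{3}$$

For a single state $y$, this says $y/T+r\mathcal B\subseteq\mathcal V$. The results of this section are proved in Appendix A.

### A. Time-Varying Dynamics

For the exact theory we assume

$$R=MT,\qquad L_GR<b,\qquad M\ge|a|+\|G_0\|+cR. \tag{4}$$

These assumptions make $M$ a bound on all speeds up to time $T$, and they keep $G$ of full rank along trajectories.

**Proposition III.1.** Under (4), a target is guaranteed at time $T$ for $\mathcal D_M$ if and only if (3) holds with $r=cR/2$. ⋄

The required radius is half the final uncertainty $cR$, because only the average velocity matters.

### B. Autonomous Dynamics

Nearly the same condition is necessary for the smaller class $\mathcal D_{\rm con}$.

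**Proposition III.2.** Let $R=|y|>0$ satisfy $L_GR<b$, and put

$$\eta=CcT,\qquad \rho=\left(\tfrac12cR-3\eta cR-\tfrac12\eta^2b\right)_+.$$

If $y$ is guaranteed at time $T$ for $\mathcal D_{\rm con}$, then $y/T+\rho\mathcal B\subseteq\mathcal V$. If it is guaranteed by time $T$, then for some $T'\in(0,T]$,

$$\rho\mathcal B\subseteq\mathcal V-[1,1+2\eta]\,y/T'.\qquad\diamond$$

## IV. Control Synthesis

Our controller does not track a path chosen in advance. It maintains the ball condition for the dynamics learned so far, with a radius that shrinks linearly to zero. The proofs are in Appendix B.

### A. Nested Balls

The following lemma says how far the ball must shrink and move when the dynamics change.

**Lemma IV.1.** Let $Q$ be compact and convex, let $0<\epsilon\le r$, and let $\alpha,\beta\ge0$ satisfy $\alpha+\beta\ge\epsilon$. Suppose

$$r\mathcal B\subseteq w+\Gamma\mathcal U-Q,\qquad |w'-w|\le\alpha,\qquad \|\Gamma'-\Gamma\|\le\beta.$$

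Assume that one of the following holds:

(a) $\beta\le\epsilon$;

(b) for some $\sigma>r$, we have $|\Gamma^\top p|\ge\sigma|p|$ for all $p$, and $\beta r(2\sigma-r)\le\epsilon\sigma^2$.

Then there is $z$ with $|z|\le\alpha+\beta-\epsilon$ such that

$$z+(r-\epsilon)\mathcal B\subseteq w'+\Gamma'\mathcal U-Q.\qquad\diamond$$

When $\alpha+\beta=2\epsilon$, the new ball lies inside the old one. Half of the perturbation is absorbed by shrinking and half by moving the center.

### B. Learning the Dynamics

Fix an integer $N>m+1$, and put $\tau=T/N$, $\tau_n=n\tau$, and $\delta t=\tau/N$. As in [5], each cycle uses $m+1$ affinely independent test inputs. Starting at $\tau_n$, apply $0,e_1,\dots,e_m$, each for time $\delta t$. Let $d_0,\dots,d_m$ be the observed displacements divided by $\delta t$. Set $\hat w_n=d_0$, and let $\hat\Gamma_n$ have columns $d_j-d_0$.

The controller keeps a model, starting from $(w_0,\Gamma_0)=(a,G_0)$. It obtains $w_{n+1}$ by moving from $w_n$ straight toward $\hat w_n$, stopping on arrival or after distance $L_fM\tau$. It obtains $\Gamma_{n+1}$ in the same way, with operator-norm distance $L_GM\tau$.

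### C. Control Design in Each Cycle

Let $Q_0=Y/T$, $\epsilon=r/N$, and $r_n=r-n\epsilon$. The invariant is

$$r_n\mathcal B\subseteq w_n+\Gamma_n\mathcal U-Q_n. \tag{5}$$

After updating the model, choose $z_n$ with

$$|z_n|\le\epsilon,\qquad z_n+r_{n+1}\mathcal B\subseteq w_{n+1}+\Gamma_{n+1}\mathcal U-Q_n, \tag{6}$$

and set $Q_{n+1}=Q_n+z_n$. This shifts the planned velocity of each of the $N-n-1$ later cycles by $z_n$. The current cycle compensates for all these shifts. Choose $u_n\in\mathcal U$ and $q_n\in Q_n$ with

$$v_n:=w_n+\Gamma_nu_n=q_n-(N-n-1)z_n. \tag{7}$$

This is possible by (5), since $(N-n-1)|z_n|\le r_n$. Both (6) and (7) are convex feasibility problems.

### D. Summary of Algorithm

**Algorithm 1.** Given $a,G_0,L_f,L_G,M,T,Y,r,N$, do the following for $n=0,\dots,N-1$.

1. Apply the test inputs and compute $(w_{n+1},\Gamma_{n+1})$.
2. Choose $z_n$ by (6) and $u_n$ by (7).
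3. Hold $u_n$ until $\tau_{n+1}$, and set $Q_{n+1}=Q_n+z_n$.

To state its guarantee, define

$$\chi(g)=\begin{cases}0,&0\le g\le b/2,\\ 2b-b^2/g,&b/2\le g\le b,\\ g,&g\ge b.\end{cases}$$

This function is $4$-Lipschitz and satisfies $\chi(g)\le g$. For $L_GR<b$, condition (1) is equivalent to $\chi(L_GR)\le cR/2$.

**Proposition IV.2.** Suppose (3) holds with $r\ge\max\{cMT/2,\ \chi(L_GMT)\}$. Suppose also that

$$M\ge r+\max_{y\in Y}|y|/T\qquad\text{or}\qquad M\ge|a|+\|G_0\|+cMT.$$

Then every step of Algorithm 1 is feasible. For each system in $\mathcal D_M$ there is a polygonal path $\xi$ from $0$ with

$$\dot\xi\in Y/T+r\mathcal B,\qquad \xi(T)\in Y,\qquad \max_{t\le T}|x(t)-\xi(t)|\le K/N,$$

where $K$ is independent of the system and of $N$. In particular, $Y$ is attainable at time $T$. ⋄

Taking $Y=\{y\}$ and $M=r+|y|/T$ gives an explicit certificate for the autonomous class.

**Corollary IV.3.** Let $cT<2$, $y\ne0$, and $r=c|y|/(2-cT)$. If $y/T+r\mathcal B\subseteq\mathcal V$ and $\chi(2L_Gr/c)\le r$, then $y$ is attainable at time $T$ for $\mathcal D_{\rm con}$. The second condition is automatic when $L_f\ge L_G$. ⋄

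For example, if $L_f\ge L_G$, the state $y=aT$ is attainable whenever $0<c|y|\le(2-cT)b$. Such states can lie almost twice as far out as the boundary of $\mathbb B$.

## V. The Sharp Threshold

We now compare guaranteed and attainable targets. The proofs are in Appendix C.

**Theorem V.1 (time-varying dynamics).**

(i) Assume (4) and (1). Every target guaranteed at time $T$ for $\mathcal D_M$ is attainable at time $T$ by Algorithm 1. Consequently, for every continuous quasiconvex $\varphi:\mathbb R^d\to\mathbb R$,

$$\inf_{\text{causal controllers}}\ \sup_{\mathcal D_M}\ \varphi(x(T))=\sup_{\mathcal D_M}\ \inf_{u(\cdot)}\ \varphi(x(T)).$$

(ii) Let $b,L_f,L_G,R$ satisfy $L_GR<b$ and violate (1). There exist $G_0\in\mathbb R^{2\times2}$ with least singular value $b$, and $\gamma>0$, with the following property. For $a=0$ and all $M,T$ satisfying (4), the GRS of $\mathcal D_M$ at time $T$ has an interior point $y$ such that every causal controller has $|x(T)-y|\ge\gamma T$ on some system in $\mathcal D_M$. ⋄

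**Theorem V.2 (autonomous dynamics).**

(i) Let $\eta=CcT\le1/32$, and let $y$ be guaranteed by time $T$ for $\mathcal D_{\rm con}$. Suppose $R=|y|$ satisfies $L_GR<b$ and (1). Then, whatever the drift $a$, one sampled-data controller achieves

$$\min_{t\le T}|x(t)-y|\le\eta T\,(23cR+\eta b)$$

for every system in $\mathcal D_{\rm con}$.

(ii) Let $b,L_f,L_G,R$ satisfy $L_GR<b$ and violate (1). There exist $G_0\in\mathbb R^{3\times3}$ with least singular value $b$, and $\gamma>0$, with the following property. For all small $T$, there are a drift with $|a|=R/T$ and a state $y$ guaranteed at time $T$ for $\mathcal D_{\rm con}$, with $|y|=R+O(T^2)$. Every causal controller has $\inf_{t\ge0}|x(t)-y|\ge\gamma T$ on some system in $\mathcal D_{\rm con}$. ⋄

**Remark V.3.** Condition (1) holds throughout $L_GR<b$ exactly when $L_f\ge L_G$. For $L_f=0$ it reads

$$L_GR\le(2-\sqrt2)\,b,$$

and this bound suffices for every $L_f$. The condition fails somewhere inside the proxy domain exactly when $L_G>2L_f$. It is sharp as a condition on $(b,L_f,L_G,R)$; a particular matrix $G_0$ may do better.

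The obstruction is as follows. The target requires full input along the long axis of the velocity ellipsoid. The ellipsoid shrinks, which sharpens its tip, and is then pushed to one side. A controller that knew the side could have prepared for it from the start. ⋄

The method also covers position targets for systems of higher order, which have fewer inputs than states when $m=d$. Let $\mathcal D_M^\nu$ consist of the systems $x^{(\nu)}=f+Gu$ with zero initial conditions and the following coefficients. They are locally Lipschitz in $(t,x,\dots,x^{(\nu-1)})$, initially equal $a,G_0$, and along every trajectory are Lipschitz in time with bounds $L_fM,L_GM$. The controller samples the full state.

**Corollary V.4.** Let $R=MT$ and $L_GR<b$. If

$$L_GR\left(2b-\frac{cR}{\nu+1}\right)\le b^2,$$

then every target for $x(T)$ that is guaranteed for $\mathcal D_M^\nu$ is attainable. This holds in particular when $L_f\ge\nu L_G$. For parameters violating the inequality, some instance with $d=2$ has a guaranteed point that is not attainable. ⋄

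## VI. Case Study

The quadrotor of [3, Section V] has $a\approx(-8.73,13.09)$, $G_0\approx111.11I$, and $L_f=L_G=1$. Condition (1) therefore holds at every range. Suppose its pitch actuator loses three quarters of its authority, so that $G_0\approx\operatorname{diag}(111.11,27.78)$, and take $T=0.05$. The proxy of [3] travels at most $(|a|+b)T\approx2.18$.

Consider $y=T(a+100e_1)$, for which $|y|\approx4.61$. Corollary IV.3 asks for a ball of radius about $4.85$ around $y/T$. By (12) below and convexity, $\mathcal V$ contains a ball of radius $6.9$ there. Hence $y$ is attainable at time $T$. The gain comes from anisotropy; for isotropic driftless data the proxy is slightly better than this certificate.

The second example shows that, over longer horizons, failure requires neither drift nor time dependence. It is proved in Appendix D.

**Proposition VI.1.** Let $a=0$, $G_0=\operatorname{diag}(\sigma,1)$ with $\sigma=2/\sqrt3$, $L_f=0$, and $L_G=1$. For small $\varepsilon>0$, the state $y=(1-\varepsilon)e_1$, which is interior to $\mathbb B$, is guaranteed for $\mathcal D_{\rm con}$ by time

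$$T=\log\frac{\sigma}{\sigma-1+\varepsilon}.$$

Yet every causal controller has $\min_{t\le T}|x(t)-y|>\varepsilon^2$ on some system in $\mathcal D_{\rm con}$. ⋄

## VII. Conclusion

Within the range where the input matrix cannot lose rank, condition (1) is the sharp condition on $(b,L_f,L_G,R)$ for turning a reachability guarantee into an online controller. The statement is exact for time-varying dynamics under (4). For autonomous dynamics it holds over short horizons with an explicit error.

We have not determined whether that error can be removed. Other open questions are the threshold for autonomous systems over long horizons and the shape of the attainable set when (1) fails.

## Appendix A: Proofs in Section III

In terms of support functions, (3) says that $\min_{y\in Y}p\cdot y/T+r\le h(p)$ for all unit $p$. For such $p$, write $\hat u=G_0^\top p/|G_0^\top p|$.

**Proof of Proposition III.1.** The system

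$$f=a-L_fMt\,p,\qquad G=G_0-L_GMt\,p\hat u^\top$$

belongs to $\mathcal D_M$. Since $L_GR<b$, it satisfies $p\cdot\dot x\le h(p)-cMt$ for every input and $t\le T$. Integration proves necessity.

Conversely, every trajectory of a system in $\mathcal D_M$ satisfies

$$|\dot x|\le|a|+\|G_0\|+c\max\{Mt,|x|\}\le M+c(|x|-Mt)_+.$$

Gronwall's inequality gives $|x(t)|\le Mt$. Thus $|f-a|\le L_fMt$ and $\|G-G_0\|\le L_GMt$ along the trajectory.

For $p\in\mathcal B$, let $X(p)$ be the state at time $T$ under the feedback

$$u=\frac{G^\top p}{\max\{|G^\top p|,\ b-L_GR\}}.$$

The map $X$ is continuous. For $|p|=1$ we have $p\cdot\dot x\ge h(p)-cMt$, so (3) gives $p\cdot X(p)\ge\min_Yp\cdot y$.

Suppose $X$ never takes a value in $Y$. Send each $p$ to the unit vector pointing from $X(p)$ to its nearest point in $Y$. By Brouwer's theorem this map has a fixed point $p$. There $|p|=1$ and $p\cdot y>p\cdot X(p)$ for all $y\in Y$, a contradiction. ∎

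**Proof of Proposition III.2.** We first show that for each unit $p$ there is $t\in(0,T]$ with

$$p\cdot y/t+\rho\le h(p), \tag{8}$$

and that $t=T$ works if $y$ is guaranteed at time $T$. For $\rho=0$, use the constant system $(a,G_0)$.

Otherwise put $e=y/R$ and $\kappa(x)=\min\{(e\cdot x)_+,R\}$. Consider the consistent system

$$f=a-L_f\kappa\,p,\qquad G=G_0-L_G\kappa\,p\hat u^\top.$$

Let $u$ steer it to $y$ at time $t$, and let $\mu\le2$ be the mean of $|u-\hat u|$ on $[0,t]$. The velocity differs from the constant $a+G_0\hat u$ by at most $\|G_0\||u-\hat u|+cR$. Hence, for $s\le t$,

$$|x(s)-sy/t|\le\Delta:=t(\|G_0\|\mu+cR),$$

and the mean of $\kappa(x(s))$ is at least $R/2-\Delta$. Also

$$p\cdot\dot x=h(p)-c\kappa-(|G_0^\top p|-L_G\kappa)(1-\hat u\cdot u),\qquad 1-\hat u\cdot u\ge\tfrac12|u-\hat u|^2.$$

Averaging, and using Jensen's inequality and $c\Delta\le\eta b\mu+\eta cR$, we obtain

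$$p\cdot y/t\le h(p)-\tfrac12cR+\eta cR+\eta b\mu-\tfrac12(b-L_GR)\mu^2.$$

The last two terms sum to

$$(b-L_GR)(\eta\mu-\tfrac12\mu^2)+\eta L_GR\mu\le\tfrac12\eta^2b+2\eta cR.$$

This proves (8) and the first assertion.

For the second, (8) with $p\perp e$ shows that the projection of $\mathcal V$ onto $e^\perp$ contains every $\zeta\in e^\perp$ with $|\zeta|\le\rho$. Let $\ell(\zeta)$ minimize $|G_0^\dagger(\zeta+\ell e-a)|$ over $\ell\in\mathbb R$. Since $\mathcal V=\{v:|G_0^\dagger(v-a)|\le1\}$, such $\zeta$ satisfy

$$\zeta+\ell(\zeta)e\in\mathcal V,\qquad |\ell(\zeta)-\ell(0)|\le|G_0^\dagger\zeta|/|G_0^\dagger e|\le C\rho.$$

Given a unit $p$, choose $\zeta$ to maximize $p\cdot\zeta$. Then $p\cdot\zeta\ge\rho(1-|p\cdot e|)$, so

$$h(p)-\rho\ge\ell(0)\,p\cdot e-2C\rho|p\cdot e|. \tag{9}$$

Let $\lambda$ be the infimum of $(h(p)-\rho)/(p\cdot e)$ over unit $p$ with $p\cdot e>0$. Then $\lambda\ge R/T$ by (8), and $\lambda\ge\ell(0)-2C\rho$ by (9). For $p\cdot e\le0$, (9) now gives $h(p)-\rho\ge(\lambda+4C\rho)\,p\cdot e$. Therefore

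$$\rho\mathcal B\subseteq\mathcal V-[\lambda,\lambda+4C\rho]e.$$

Take $T'=R/\lambda$ and note that $4C\rho/\lambda\le2\eta$. ∎

## Appendix B: Proofs in Section IV

**Proof of Lemma IV.1.** Let $S,S'$ be the support functions of $w+\Gamma\mathcal U-Q$ and $w'+\Gamma'\mathcal U-Q$. Put $r'=r-\epsilon$ and

$$\varrho=\max_{|z|\le\alpha+\beta-\epsilon}\ \min_{|p|=1}\big(S'(p)-p\cdot z\big).$$

Suppose, for a contradiction, that $\varrho<r'$.

*Step 1: Reduction to contact directions.* Allow the minimizer to use probability measures on the sphere. The payoff is then continuous and affine in each variable on compact convex sets, so it has a saddle point. We obtain $z$ and a random unit vector $p$, with mean $\bar p$, such that $\bar p\cdot z=-(\alpha+\beta-\epsilon)|\bar p|$. Moreover, $p$ takes values among the *contact directions*, the unit vectors with $S'(p)-p\cdot z=\varrho$.

Write $|\bar p|=\cos\theta$ with $\theta\in[0,\pi/2]$, and let $D=\mathbb E(|\Gamma^\top p|-|\Gamma'^\top p|)$. Then

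$$r\le\mathbb E\,S(p)\le\varrho+(\epsilon-\beta)\cos\theta+D.$$

A contradiction follows once we prove

$$D\le\beta-(\beta-\epsilon)(1-\cos\theta). \tag{10}$$

Since $D\le\beta$, this is clear if $\beta\le\epsilon$ or $\theta=0$. Otherwise (b) holds and there are at least two contact directions. Condition (b) gives $\beta/\sigma<\epsilon/r$. Hence $\sigma':=\sigma-\beta>r'\ge0$, and $|\Gamma'^\top p|\ge\sigma'|p|$ for all $p$.

*Step 2: Extremal inputs turn more slowly than contact directions.* Take distinct contact directions $p,\tilde p$. Put $v=\Gamma'^\top p$ and $u=v/|v|$, and define $\tilde v,\tilde u$ likewise.

The function $S'(q)-q\cdot z-\varrho|q|$ is nonnegative and vanishes at $p$ and $\tilde p$. It is the sum of $\psi(q)=|\Gamma'^\top q|-\varrho|q|$ and a convex function. Thus $\psi$ lies above its chord on $[p,\tilde p]$. Differentiating along this segment at $p$ gives

$$|\tilde v|\,|u-\tilde u|^2\le\varrho\,|p-\tilde p|^2.$$

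On the other hand,

$$|u-\tilde u|^2\ge\sigma'^2\left|\frac p{|v|}-\frac{\tilde p}{|\tilde v|}\right|^2\ge\frac{\sigma'^2|p-\tilde p|^2}{|v||\tilde v|}.$$

Together these show that $\varrho>0$ and that $|v|\ge\sigma'^2/\varrho$ at every contact direction. Substituting this into the first inequality yields

$$|u-\tilde u|\le k|p-\tilde p|,\qquad k=\varrho/\sigma'<1. \tag{11}$$

*Step 3: One matrix cannot obstruct all contact directions.* Write $|\mathbb Eu|=\cos\phi$ with $\phi\in[0,\pi/2]$. Squaring (11) and averaging over two independent copies of $p$ gives $\sin\phi\le k\sin\theta\le\sin k\theta$. Thus $\phi\le k\theta$.

Write $\Gamma^\top-\Gamma'^\top=\beta A$ with $\|A\|\le1$. Separating the means, and using Cauchy–Schwarz and the concavity of the sine, we get

$$\mathbb E(u\cdot Ap)\le\cos\phi\cos\theta+\sin\phi\sin\theta\le\cos((1-k)\theta)\le1-(1-k)^2(1-\cos\theta).$$

Next, $|v+\beta Ap|^2\le(|v|+\beta)^2-2\beta|v|(1-u\cdot Ap)$, and so

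$$|v+\beta Ap|-|v|\le\beta-\frac{\beta|v|}{|v|+\beta}(1-u\cdot Ap).$$

Using $|v|\ge\sigma'^2/\varrho$ and taking expectations,

$$D\le\beta-\beta\,\frac{(\sigma'-\varrho)^2}{\sigma'^2+\beta\varrho}\,(1-\cos\theta).$$

The fraction decreases when $\varrho$ is replaced by $r'$. Finally, expansion gives

$$\beta(\sigma'-r')^2-(\beta-\epsilon)(\sigma'^2+\beta r')=\big[\epsilon\sigma^2-\beta r(2\sigma-r)\big]+\beta r(\beta-\epsilon)\ge0.$$

This proves (10). ∎

**Proof of Proposition IV.2.**

*Feasibility.* Put $g=L_GMT$, $\beta=g/N$, and $\alpha=2\epsilon-\beta\ge L_fM\tau$. Invariant (5) holds for $n=0$. Given (5), we obtain (6), and hence the next invariant, from Lemma IV.1 with radius $r_n$.

If $g\le r$, case (a) applies. If $g>r$, then $r\ge\chi(g)$ forces $r<g<b$ and $g(2b-r)\le b^2$. The least singular value of $\Gamma_n$ is at least $b-gn/N\ge b(1-n/N)$. Case (b) therefore applies with $\sigma=b(1-n/N)$.

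*The planned path.* Let $\dot\xi=v_n$ on cycle $n$. By (7) and convexity,

$$v_n+(N-n-1)Q_{n+1}=q_n+(N-n-1)Q_n\subseteq(N-n)Q_n.$$

Induction gives $\sum_nv_n\in NQ_0$, that is, $\xi(T)\in Y$. Since $Q_n\subseteq Q_0+n\epsilon\mathcal B$, (7) also gives $v_n\in Q_0+r\mathcal B$. The model update gives $|v_n|\le|a|+\|G_0\|+cMT$. Either speed hypothesis thus implies $|v_n|\le M$.

*The actual path.* All constants below are uniform over $\mathcal D_M$. By Gronwall's inequality, speeds are bounded on $[0,T]$. Hence $w(t)=f(t,x(t))$ and $\Gamma(t)=G(t,x(t))$ are uniformly Lipschitz, and $\hat w_n,\hat\Gamma_n$ are within $O(N^{-2})$ of $w(\tau_n),\Gamma(\tau_n)$. Let

$$E_n=|w_{n+1}-w(\tau_n)|+\|\Gamma_{n+1}-\Gamma(\tau_n)\|,$$

so that $E_0=O(N^{-2})$. Testing takes time $O(N^{-2})$ in each cycle, and afterwards $|\dot x-v_n|\le E_n+O(N^{-1})$. Thus

$$\int_{\tau_n}^{\tau_{n+1}}|\dot x-v_n|\,dt\le\tau E_n+O(N^{-2}).$$

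As $|v_n|\le M$, it follows that

$$|w(\tau_{n+1})-w(\tau_n)|\le L_fM\tau+L_f\tau E_n+O(N^{-2}).$$

The update rule gives $|w_{n+2}-\hat w_{n+1}|=(|w_{n+1}-\hat w_{n+1}|-L_fM\tau)_+$. The same statements hold for $\Gamma$ with $L_G$. Therefore

$$E_{n+1}\le(1+c\tau)E_n+O(N^{-2}),$$

so $E_n=O(N^{-1})$. Summing over the cycles gives $\int_0^T|\dot x-\dot\xi|\,dt=O(N^{-1})$. ∎

## Appendix C: Proofs in Section V

**Proof of Theorem V.1.** (i) Proposition III.1 gives (3) with $r=cR/2$. By (1), Proposition IV.2 applies.

For the minimax identity, let $\lambda$ exceed its right side. All endpoints lie in $R\mathcal B$, so $\{\varphi\le\lambda\}\cap R\mathcal B$ is a guaranteed target, hence an attainable one. Uniform continuity of $\varphi$ on $R\mathcal B$ shows that the left side is at most $\lambda$. The reverse inequality is immediate.

(ii) Put $r=cR/2$ and $g=L_GR$. Failure of (1) means $g(2b-r)>b^2$, so $r<b$. Let $\sigma=b^2/r$ and $G_0=\operatorname{diag}(\sigma,b)$. For unit $p$,

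$$|G_0p|^2-((\sigma-r)p_1+r)^2=r(\sigma-r)(1-p_1)^2\ge0.$$

Therefore

$$(\sigma-r)e_1+r\mathcal B\subseteq G_0\mathcal U\qquad\text{when } r=b^2/\sigma<b. \tag{12}$$

The function $r(1-s)(\sigma-gs)-(b-gs)^2$ vanishes at $s=0$, with derivative $g(2b-r)-b^2>0$. Fix $s_0\in(0,1)$ where it is positive. Put

$$\Gamma=G_0-gs_0I=\operatorname{diag}(\sigma_0,b_0),\qquad p_\pm=(\cos\theta,\pm\sin\theta),\qquad H=|\Gamma p_\pm|.$$

Choose $\theta>0$ so small that

$$J:=\sigma_0\cos\theta-H+r(1-s_0)(1-\cos\theta)=\tfrac12\theta^2\left(r(1-s_0)-\frac{b_0^2}{\sigma_0}\right)+O(\theta^4)$$

is positive.

Define two systems in terms of $s=t/T$. For $0\le s\le s_0$, both have

$$f_\pm(s)=-L_fRs\,e_1,\qquad G_\pm(s)=G_0-gsI.$$

For $s_0\le s\le1$, let

$$f_\pm(s)=-L_fR\big(s_0e_1+(s-s_0)p_\pm\big),\qquad G_\pm(s)=\Gamma-g(s-s_0)\,p_\pm(\Gamma p_\pm)^\top/H.$$

Extend them constantly outside $[0,1]$. Both belong to $\mathcal D_M$. Since $H\ge b_0>g(1-s_0)$, their velocities obey

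$$\begin{aligned}e_1\cdot\dot x&\le\sigma-cRs &&(s\le s_0),\\ p_\pm\cdot\dot x&\le H-L_fRs_0\cos\theta-cR(s-s_0) &&(s\ge s_0).\end{aligned}\tag{13}$$

Under a causal controller, the two trajectories $x_\pm$ coincide until $s_0T$. Let $y^*=T(\sigma-r)e_1$. Using (13) and $\sigma-r=\int_0^1(\sigma-cRs)\,ds$, we find

$$\begin{aligned}\frac1{2T}\sum_\pm p_\pm\cdot(y^*-x_\pm(T))&\ge\int_{s_0}^1\big[\sigma_0\cos\theta-H+cR(s-s_0)(1-\cos\theta)\big]ds\\&=(1-s_0)J.\end{aligned}\tag{14}$$

Set $\gamma=\min\{(1-s_0)J/3,\ \sigma-r\}$ and $q=(\sigma-r-\gamma)e_1$. By (14), one of the two systems misses $y=Tq$ by at least $2\gamma T$.

By (12), the inclusion $b\mathcal B\subseteq G_0\mathcal U$, and convexity, we have $q+r_1\mathcal B\subseteq G_0\mathcal U$ for some $r_1>r$. Proposition III.1 places $y$ in the interior of the GRS. ∎

**Proof of Theorem V.2.** (i) The case $y=0$ is trivial. Otherwise take $\rho,T'$ from Proposition III.2, and set

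$$M=(1+4\eta)R/T',\qquad r=(\tfrac12+16\eta)cR\le cR,\qquad Y=[1,1+2\eta]y+T'(r-\rho)\mathcal B.$$

Then (3) holds with horizon $T'$. We have $cMT'/2\le r$ and, by (1),

$$\chi(L_GMT')\le\chi(L_GR)+16\eta L_GR\le r.$$

Also $rT'+\max_Y|\cdot|\le(1+2\eta)R+2rT'\le MT'$. So Proposition IV.2 applies.

Its path satisfies $\dot\xi=\lambda(t)y/T'+\omega(t)$, with piecewise constant $\lambda\ge1$ and $|\omega|\le2r$. It ends within $T'(r-\rho)$ of $(1+\vartheta)y$ for some $\vartheta\in[0,2\eta]$. Choose $t$ with $\int_t^{T'}\lambda=\vartheta T'$. Then $T'-t\le2\eta T'$, and

$$|\xi(t)-y|\le T'(r-\rho)+4\eta T'r\le\eta T(23cR+\tfrac12\eta b).$$

Finally, take $N$ so large that $K/N\le\eta^2bT/2$.

(ii) Keep the notation of the proof of Theorem V.1(ii). Take

$$G_0=\operatorname{diag}(\sigma,b,b),\qquad a=(R/T)e_3,\qquad y=Re_3+Tq.$$

By rotational symmetry about $e_1$, we have $y/T+r_1\mathcal B\subseteq\mathcal V$. For $M=(R/T+\sigma)/(1-cT)$, the product $MT$ tends to $R$ as $T\to0$. For small $T$, Proposition III.1, applied with range $MT$, shows that $y$ is guaranteed at time $T$ for $\mathcal D_M\supseteq\mathcal D_{\rm con}$.

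Now use $x_3$ as a clock. The systems

$$f(x)=\big(f_\pm(x_3/R),\,R/T\big),\qquad G(x)=\operatorname{diag}\big(G_\pm(x_3/R),\,b\big)$$

belong to $\mathcal D_{\rm con}$ and satisfy $|x_3/R-t/T|\le bt/R$. Their speeds in the $(x_1,x_2)$-plane are bounded independently of $T$.

Under a causal controller, the two runs coincide until $x_3=s_0R$, which occurs at time $s_0T+O(T^2)$. On $[0,T]$, their planar velocities satisfy (13) with $s=t/T$ up to $O(T)$. Hence (14) holds up to $O(T)$. For one sign, the planar position at time $T$ is therefore at least $2\gamma T-O(T^2)$ from $Tq$.

If that run had $|x(t)-y|\le\gamma T$ at some time $t$, its third coordinate would force $|t-T|=O(T^2)$. Its planar position at time $T$ would then be within $\gamma T+O(T^2)$ of $Tq$. For small $T$ this is a contradiction. ∎

**Proof of Corollary V.4.** We have

$$\frac{\nu!}{T^\nu}\,x(T)=\int_0^1x^{(\nu)}(sT)\,\nu(1-s)^{\nu-1}ds.$$

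Under this probability weight, $s$ has mean $1/(\nu+1)$. Given $s\ge s_0$, the mean of $s-s_0$ is $(1-s_0)/(\nu+1)$. Put $r=cR/(\nu+1)$ and $Q_0=\nu!\,Y/T^\nu$.

Integrate the inequalities in the proof of Proposition III.1 against this weight, with $x^{(\nu)}$ in place of $\dot x$. The bounds on $f-a$ and $G-G_0$ now hold by assumption. This shows that $Y$ is guaranteed exactly when $r\mathcal B\subseteq\mathcal V-Q_0$. With the same weight and the new $r$, the proof of Theorem V.1(ii) gives the lower bound $(1-s_0)^\nu J>0$ in (14). This proves the negative assertion.

For the positive assertion, apply Lemma IV.1 with $\epsilon=r/N$, $\alpha=L_fM\tau$, and $\beta=L_GM\tau$. Its hypotheses hold as in Proposition IV.2, because $\chi(L_GR)\le r$. It now gives $|z_n|\le\nu\epsilon$. With $j=N-n-1$, replace (7) by $v_n=q_n-jz_n/\nu$, which (5) still permits. Then

$$\nu v_n+jQ_{n+1}\subseteq(\nu+j)Q_n.$$

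Induction yields

$$\sum_n(\Lambda_n-\Lambda_{n+1})v_n\in Q_0,\qquad \Lambda_n=\prod_{i=0}^{\nu-1}\frac{N-n+i}{N+i}.$$

Each $\Lambda_n-\Lambda_{n+1}$ is within $O(N^{-2})$ of the weight of cycle $n$. The error analysis of Proposition IV.2, applied to samples of $x^{(\nu-1)}$, gives $\sum_n\int_{\tau_n}^{\tau_{n+1}}|x^{(\nu)}-v_n|\,dt=O(N^{-1})$. Hence $|x(T)|_Y=O(N^{-1})$. ∎

## Appendix D: Proof in Section VI

**Proof of Proposition VI.1.** Let $W(x)=(\frac34x_1^2+\frac32x_2^2)^{1/2}$ and $S=3x_2^2/(2W^2)$. For $x\ne0$,

$$|G_0\nabla W|^2=1+S/2,\qquad |x|^2|\nabla W|^2=W^2(1+S/2-S^2/2).$$

Every consistent $G$ therefore satisfies, on $0<W<1$,

$$|G^\top\nabla W|\ge|G_0\nabla W|-|x||\nabla W|\ge1-W.$$

Starting from $y$, the feedback $u=-G^\top\nabla W/|G^\top\nabla W|$ reaches the origin within time $-\log(1-W(y))=T$. Since $f\equiv0$, the motion can be reversed. Thus $y$ is guaranteed by time $T$.

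For the second assertion, put $s=1-2\varepsilon$ and $A=\sigma-s$. Consider the consistent systems

$$G_\pm(x)=G_0-\min\{x_1,s\}I\pm(x_1-s)_+e_2e_1^\top.$$

Under a causal controller, their runs coincide until the first time $t_0$ at which $x_1=s$. We may assume $t_0\le T$. Before $t_0$ we have $\dot x_1\le\sigma-x_1$, so $t_0\ge\log(\sigma/A)$ and

$$T-t_0\le\log\frac A{A-\varepsilon}=\varepsilon/A+O(\varepsilon^2).$$

Choose the sign for which $\pm x_2(t_0)\ge0$, and suppose $|x(t_1)-y|\le\varepsilon^2$ for some $t_1\le T$. On $[t_0,t_1]$ we have $x_1=s+O(\varepsilon)$ and $\dot x_1=Au_1+O(\varepsilon)$. Integrating over this interval gives $\int u_1=\varepsilon/A+O(\varepsilon^2)$, so $\int(1-u_1)=O(\varepsilon^2)$. Since $u_2^2\le2(1-u_1)$, Cauchy–Schwarz gives $\int|u_2|=O(\varepsilon^{3/2})$. Finally,

$$\pm\dot x_2\ge(x_1-s)_+\dot x_1/A-O(\varepsilon)|u_2|.$$

Therefore $\pm x_2(t_1)\ge\varepsilon^2/(2A)-O(\varepsilon^{5/2})$. For small $\varepsilon$ we have $A<1/6$, so this exceeds $\varepsilon^2$, a contradiction. ∎
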